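# On Prescribed Rates of Global Convergence for the Translates of One Density

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $a_n$ be a nonincreasing sequence with $a_n\to0$ and $na_n\to\infty$. We construct a compact set $S\subset[0,1]$ and consider data with the uniform density $f$ on $S+\theta$, where $S$ is known and only the real number $\theta$ is unknown. For all $p\ge1$ and $c>1$, every density estimate satisfies

$$E\Big(\int|f_n-f|^p\Big)\Big/\int f^p\ \ge\ (1-o(1))\,a_{\lfloor cn\rfloor}\qquad\text{for almost every }\theta,$$

while one estimate keeps this ratio below $(1+o(1))a_{\lfloor n/c\rfloor}$ for all $\theta$. For regularly varying $a_n$, the minimax risk is therefore asymptotic to $a_n$. If $na_n/\log\log n\to\infty$, the set can be chosen so that both bounds also hold almost surely. Thus the slow convergence found by Devroye and Birgé for bounded densities already occurs in location families, where the rate can be prescribed from both sides.

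## 1. Introduction

Let $X_1,X_2,\dots$ be independent with density $f$. A *density estimate* is a sequence of real Borel functions $f_n(x)=f_n(x,X_1,\dots,X_n)$, which need not be densities. Write $G$ for the class of densities on $[0,1]^d$ that do not exceed 2.

Boyd and Steele (1978) showed that no estimate has mean integrated square error $o(1/n)$ at every density. Devroye (1983) proved that on $G$ there is no rate at all: for every estimate, every $p\ge1$ and every positive sequence $a_n\to0$,

$$\sup_{f\in G}\ \limsup_n\ a_n^{-1}E\Big(\int|f_n-f|^p\Big)\Big/\int f^p=\infty. \tag{1}$$

For $p=1$, and for sequences bounded by a small numerical constant, Birgé (1986) found an $f\in G$ with $E\int|f_n-f|\ge a_n$ for *all* $n$. Devroye (1995) gave a short proof for decreasing sequences with $a_1\le1/32$.

These results hide infinitely many unrelated bits in the shape of $f$, and they bound the error from below only. One may ask whether the phenomenon survives when the shape is known, and which rates actually occur. We show that one unknown location parameter suffices, and that essentially every rate slower than $1/n$ occurs.

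We take $d=1$; see Remark 4 for $d>1$. Let $|\cdot|$ denote Lebesgue measure. For a compact set $S$ with $|S|=1/2$, put

$$f_\theta=2I_{S+\theta},\qquad \theta\in R,$$

and let $P_\theta,E_\theta$ refer to data with this density. The error is the one in (1):

$$J(\varphi,\theta)=\int|\varphi-f_\theta|^p\Big/\int f_\theta^p=2^{1-p}\int|\varphi-f_\theta|^p .$$

We write $J_n=J(f_n,\theta)$ and $R_n=\inf_{f_n}\sup_\theta E_\theta J_n$.

The upper bounds are attained by one simple estimate. Let

$$C_n=\{t:\ X_1,\dots,X_n\in S+t\},\qquad S_n^*=\bigcap_{t\in C_n}(S+t),\qquad f_n^*=2I_{S_n^*}.$$

This is a Borel function, because the set of $(x,X_1,\dots,X_n)$ with $x\notin S_n^*$ is a projection of a $\sigma$-compact set. Its error $J_n^*=2|(S+\theta)\setminus S_n^*|$ does not depend upon $p$. For real $x\ge1$ we write $a(x)=a_{\lfloor x\rfloor}$.

**Theorem 1.** *Let $a_n$ be positive and nonincreasing, with $a_n\to0$ and $na_n\to\infty$. There is a compact set $S\subset[0,3/4]$ with $|S|=1/2$ such that the following hold for all $p\ge1$ and $c>1$.*

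*(i) For every density estimate and Lebesgue almost every $\theta$,*
$$\liminf_n\ E_\theta J_n/a(cn)\ge1 .$$

*(ii) The estimate $f_n^*$ satisfies*
$$\limsup_n\ \sup_\theta\ E_\theta J_n^*/a(n/c)\le1 .$$

*(iii) If also $na_n/\log\log n\to\infty$, then $S$ can be chosen so that, in addition, every estimate has $\liminf_n J_n/a(cn)\ge1$ almost surely for almost every $\theta$, and $\limsup_n J_n^*/a(n/c)\le1$ almost surely for every $\theta$.*

**Corollary.** *Assume moreover that $\lim_{c\downarrow1}\limsup_n a_n/a(cn)=1$, as is the case for regularly varying sequences. Then $R_n\sim a_n$ for every $p\ge1$, and every estimate has $\liminf_n E_\theta J_n/a_n\ge1$ for almost every $\theta$. In case (iii), $J_n^*/a_n\to1$ almost surely for almost every $\theta$.*

For example, $n^{-0.3}$, $(\log n)/n$ and $1/\log\log n$ are each, asymptotically and with constant one, the minimax risk of a uniform location family.

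If no upper bound is wanted, the lower bound can be made to start at $n=1$.

**Theorem 2.** *Let $p\ge1$ and $0<\alpha<1$. Let $a_n\to0$ be positive with $\sup_n a_n<2^{1-p}$. There are a compact set $S$ with $|S|=1/2$ and a number $\gamma>0$, with $S+[0,\gamma]\subset[0,1]$, such that every density estimate satisfies*
$$P_\theta(J_n\ge a_n\text{ for all }n\ge1)\ge1-\alpha$$
*for all $\theta$ in a subset of $[0,\gamma]$ of measure at least $(1-\alpha)\gamma$.*

The last result shows the limits of Theorem 1.

**Theorem 3.** *Let $S$ be any compact set with $|S|=1/2$, and let $p\ge1$. Then $R_n\ge2^{-p-1}/n$ for all $n$, and $R_n\le3R_{n+1}$ for all large $n$.*

*Remark 1. (Comparison with the earlier theorems).* The densities $f_\theta$ belong to $G$ for $0\le\theta\le1/4$ in Theorem 1, and for $0\le\theta\le\gamma$ in Theorem 2. Applied to $\min(\sqrt{a_n},2^{-p})$, Theorem 2 gives (1). Applied to $a_n/(1-\alpha)$ with small $\alpha$, it gives the theorem of Birgé. The new features are these:

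- The bad densities are translates of one density, which is chosen before the estimate and may be known to it.
- Almost all translates are bad.
- The bound holds along the sample path, and not only in the mean.
- The bound is attained.

*Remark 2. (The optimality of Theorem 1).* By Theorem 3, no rate faster than $1/n$ is possible, so the condition $na_n\to\infty$ is close to necessary. Also, one cannot take $c=1$ in general: if $a_n/a_{n+1}$ is unbounded, no $S$ has $R_n$ within constant factors of $a_n$. An exceptional set of $\theta$ is unavoidable, as the estimate $f_n\equiv f_0$ shows. We do not claim that the condition in (iii) is necessary.

*Remark 3. (Related work).* The location result closest to ours is due to Compton and Valiant (2025, Theorem 1.7). They use uniform densities on random halves of an interval to show that the two-point testing bound for estimating $\theta$ can be far from attainable. Their set depends upon $n$, and their error is that of the parameter.

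Lechner and Ben-David (2023) show that the sample complexity of a learnable class of distributions can exceed any given function. Pestov (2010) obtains prescribed growth of the sample complexity in a classification problem, by choosing the input distribution. In approximation theory, the model for a theorem with prescribed errors is Bernstein (1938). We know of no earlier result like Theorem 1 for location families.

Several of our tools are borrowed. Randomizing the parameter to find a single bad distribution is the method of Devroye (1983, 1995) and Antos and Lugosi (1998). Lemma 2 is a strong converse in the spirit of Wolfowitz (1957), and uses the integrated maximum likelihood of Shtarkov (1987). The estimate $f_n^*$ is the closure algorithm of learning theory (Helmbold, Sloan and Warmuth, 1990).

*Remark 4. (Higher dimensions and other classes).* For $d>1$, use $S\times[0,1]^{d-1}$ and translate along the first axis. Theorems 1 and 2 remain true. For the upper bounds, multiply $f_n^*$ by the indicator of the cube. For the lower bounds, truncate $f_n$ to $[0,2]$, average it over the other coordinates of $x$, and apply Jensen's inequality. The other coordinates of the data then act as an independent randomization, which Lemma 2 permits.

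Devroye (1983) also treats, for $p=1$, mixtures of disjoint translates of an arbitrary fixed density $g$, which may be smooth. Our densities are not smooth and depend upon $(a_n)$, so that part of his theorem is not superseded.

## 2. Proofs

All the constructions rest on the following theorem of Singer (1938). *Let $q$ be a prime power and $m\ge2$, and put*

$$N=\frac{q^{m+1}-1}{q-1},\qquad \kappa=\frac{q^m-1}{q-1},\qquad \lambda=\frac{q^{m-1}-1}{q-1}.$$

*There is a set $A$ of $\kappa$ residues modulo $N$ such that $A\cap(A+s)$ has exactly $\lambda$ elements for each $s\not\equiv0$.*

With $\rho=\kappa/N$, the identities $N=q\kappa+1$ and $\kappa=q\lambda+1$ give

$$\frac1{q+1}\le\rho<\frac1q,\qquad \frac\lambda\kappa<\frac1q,\qquad q^m\le N\le2q^m. \tag{2}$$

The translates of $A$ are the hyperplanes of an $m$-dimensional projective space, so it takes $m$ points to identify one of them. We attach one such set to each digit of $\theta$. If the $k$-th set carries probability $w_k$, the $k$-th digit is revealed at about time $m_k/w_k$.

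**The layered sets.** For $k\ge1$, choose $q_k$ and $m_k$, and let $N_k,\kappa_k,\rho_k,A_k$ be as above. Choose integers $r_k\ge2$, numbers $\eta_k\in[1/8,1]$, and $L_1\in(0,1]$. Put

$$\ell_k=L_{k+1}=L_k/N_k .$$

The $k$-th *window* is $W_k=[b_k,b_k+r_kL_k]$. Its *teeth* are the intervals

$$b_k+[j\ell_k,(j+\eta_k)\ell_k],\qquad 0\le j<r_kN_k .$$

Let $T_k$ be the union of all the teeth. Let the *layer* $S_k$ be the union of those with $j\in A_k$ modulo $N_k$. The layer has mass

$$w_k=2|S_k|=2r_k\kappa_k\eta_k\ell_k=2\rho_k\eta_kr_kL_k .$$

We require that

$$\sum_k w_k<1,\qquad \sum_k 1/q_k\le1,\qquad \sum_k r_kL_k<\infty. \tag{3}$$

Let $H=[0,b_0]$, where $b_0=(1-\sum_k w_k)/2$. Place the windows in order to the right of $H$, giving $W_k$ its own empty margin of length $L_k$ on each side. They accumulate at

$$b=b_0+\sum_k(r_k+2)L_k .$$

Then $S=H\cup\{b\}\cup\bigcup_kS_k$ is compact and $|S|=1/2$. Define

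$$J^{(k)}(\varphi,\theta)=2^{1-p}\int_{W_k+\theta}|\varphi-f_\theta|^p,$$

so that $J\ge\sum_kJ^{(k)}$. Finally, let

$$\beta(q)=\min_{0\le y\le1}\big((q-1)y^p+(1-y)^p\big).$$

This is nondecreasing in $q$, with $\beta(2)=2^{1-p}$. Considering $y\ge q^{-1/(2p)}$ and $y<q^{-1/(2p)}$ separately shows that $\beta(q)\to1$ as $q\to\infty$.

**Lemma 1.** *Fix $k$, $\varepsilon>0$ and $\theta_0\in R$, and let $\theta_s=\theta_0+s\ell_k$ for $0\le s<N_k$. For any Borel function $\varphi$, the inequality*

$$J^{(k)}(\varphi,\theta)<(1-1/r_k)(\beta(q_k)-\varepsilon)\,w_k \tag{4}$$

*holds for at most $(q_k+1)/\varepsilon^2$ of the points $\theta=\theta_s$.*

*Proof.* We drop the index $k$. Truncating $\varphi$ to $[0,2]$ does not increase the error, so assume that $\varphi=2\psi$ with $0\le\psi\le1$.

Consider the teeth of $T+\theta_0$ with numbers $N\le j<rN$. Each is also a tooth of $T+\theta_s$, for every $s$. Almost everywhere on tooth $j$, the density $f_{\theta_s}$ equals 2 if $j\in A+s$ modulo $N$, and equals 0 otherwise.

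For a residue $z$, let $u_z$ and $v_z$ be the averages of $\psi^p$ and $(1-\psi)^p$ over those of these teeth with $j\equiv z$. Put $h_z=v_z-u_z\in[-1,1]$. Each residue class occupies measure $(r-1)\eta\ell$, so

$$J^{(k)}(\varphi,\theta_s)\ge(1-1/r)\,w\,D_s,\qquad D_s=\frac1\kappa\Big(\sum_zu_z+\sum_{z\in A+s}h_z\Big).$$

Every residue lies in $\kappa$ translates of $A$. By (2), the average of $D_s$ over $s$ is thus

$$\bar D=\frac1N\sum_z\big((1/\rho-1)u_z+v_z\big)\ge\beta(q).$$

Two distinct residues lie together in $\lambda$ translates. If $\bar h$ is the average of the $h_z$, then

$$\sum_s(D_s-\bar D)^2=\frac1{\kappa^2}\sum_s\Big(\sum_{z\in A+s}(h_z-\bar h)\Big)^2=\frac{\kappa-\lambda}{\kappa^2}\sum_z(h_z-\bar h)^2\le\frac N\kappa\le q+1 .$$

Since (4) implies $D_s<\bar D-\varepsilon$, the lemma follows. ∎

**Lemma 2.** *Fix an estimate, integers $k,\nu\ge1$, and numbers $\mu\ge0$, $\varepsilon>0$. Let $F$ be the event, depending upon $\theta$, that*

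*(a) at most $\mu$ of $X_1,\dots,X_\nu$ lie in $S_k+\theta$, and*

*(b) inequality (4) holds with $\varphi=f_n$ for some $n\le\nu$.*

*Then, for every interval $I$ of length $L_1$,*

$$\frac1{L_1}\int_IP_\theta(F)\,d\theta\le\frac{29\,\nu^2(q_k+1)^{\mu+1}}{\varepsilon^2N_k}. \tag{5}$$

*The estimate may use independent randomization.*

*Proof.* By conditioning, we may assume that there is no randomization. Spread the $k$-th layer evenly over all the teeth of its window, to obtain the density

$$g=2I_{S\setminus S_k}+2\rho_kI_{T_k}.$$

We first show that $g$ changes little under a shift by $\ell_k$. Write $d(\varphi)=\int|\varphi(x-\ell_k)-\varphi(x)|\,dx$. The indicator of an interval has $d\le2\ell_k$. There are four contributions to $d(g)$.

- For the initial interval, $d(2I_H)\le4\ell_k$.
- For $j<k$, the layer $S_j$ has at most $4w_j/\ell_j$ teeth, and $\ell_j\ge L_k$. Hence $d(2I_{S_j})\le16w_j\ell_k/L_k$.
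- The shift removes one tooth of $T_k$ and adds one, so $d(2\rho_kI_{T_k})\le4\ell_k$.
- For $j>k$, a shift by $L_j$ removes one period of $S_j$ and adds one. This changes $2I_{S_j}$ by at most $4L_j/q_j$ in $L_1$ norm. As $\ell_k$ is a multiple of $L_j$, we get $d(2I_{S_j})\le4\ell_k/q_j$.

By (3) and $N_k\ell_k=L_k\le1$, these bounds add up to $N_k\,d(g)\le28$.

Take $\theta_s$ as in Lemma 1, and let $g_s(\mathbf x)=\prod_{i\le\nu}g(x_i-\theta_s)$. Since $\max_sg_s\le g_0+\sum_{s\ge1}|g_s-g_{s-1}|$, we have

$$\int\max_sg_s\le1+N_k\,\nu\,d(g)\le29\nu. \tag{6}$$

Now $f_0=g/\rho_k$ on $S_k$, and $f_0\le g$ elsewhere. So if (a) holds at $\theta_s$ for the sample $\mathbf x$, then

$$\prod_{i\le\nu}f_{\theta_s}(x_i)\le(q_k+1)^\mu g_s(\mathbf x).$$

By Lemma 1, for each $\mathbf x$, condition (b) holds for at most $\nu(q_k+1)/\varepsilon^2$ values of $s$. Therefore

$$\sum_sP_{\theta_s}(F)\le\frac{\nu(q_k+1)^{\mu+1}}{\varepsilon^2}\int\max_sg_s .$$

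Apply (6), divide by $N_k$, and average $\theta_0$ over an interval of length $\ell_k$. This proves the bound for averages over intervals of length $L_k$. Since $L_1$ is a multiple of $L_k$, (5) follows. ∎

### Proof of Theorem 1

*Choice of the set.* Take a nonincreasing sequence $\delta_n\to0$ that decreases so slowly that

$$\frac1{2\sqrt n}\le\delta_n\le\frac12,\qquad \delta_n^2\,na_n\to\infty .$$

Put $\xi_n=\delta_nna_n$, which tends to infinity. In case (iii), require also that $\xi_n/\log\log n\to\infty$.

Start from a large integer $n_0$, to be fixed below. Write $\tau_k=a(n_k)$, where $n_k$ is the least $n>n_{k-1}$ with $a_n\le(1-\delta_k)\tau_{k-1}$. The masses of the layers will be

$$w_k=\tau_{k-1}-\tau_k\ge\delta_k\tau_{k-1}. \tag{7}$$

Let $\tau(x)=\sum_{k:\,n_k>x}w_k$. For $n_{k-1}\le x<n_k$ we have $\tau(x)=\tau_{k-1}$ and $(1-\delta_k)\tau_{k-1}\le a(x)\le\tau_{k-1}$. Thus

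$$\tau(x)\sim a(x)\qquad(x\to\infty). \tag{8}$$

Since $n_k\ge k+1$, (7) gives the first of the following inequalities. The second follows from $\delta_i\ge1/(2\sqrt i)$.

$$n_k\min(w_k,w_{k+1})\ge\xi_{n_k},\qquad \tau_k\le\tau_0e^{-\sqrt k/2}. \tag{9}$$

In particular, $\sum_k\sqrt{w_k}\le\sqrt{\tau_0}\sum_{k\ge0}e^{-\sqrt k/4}$. Fix $n_0$ so large that this is at most $1/100$, and that $\xi_n\ge8$ and $\sqrt n\ge3\log n$ for all $n\ge n_0$. By (9), $1/n_k\le w_{k+1}\le\tau_k\le e^{-\sqrt k/2}$, so

$$k\le4\log^2n_k. \tag{10}$$

Put $x_k=n_kw_k$ and $m_k=\lfloor x_k\rfloor$. Let $q_k$ be the power of two in $[w_k^{-1/2},2w_k^{-1/2})$. Then $x_k\ge8$, and both $x_k$ and $q_k$ tend to infinity.

We have $\log N_k\ge(x_k/2)\log q_k$. If $x_k\le\sqrt{n_k}$, then $q_k\ge n_k^{1/4}$. Otherwise we use $q_k\ge2$. In either case,

$$\frac{\log N_k}{\log n_k}\ge\min\Big(\frac{x_k}8,\frac{\sqrt{n_k}}{3\log n_k}\Big). \tag{11}$$

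The right side is at least one, and tends to infinity. Set $L_1=w_1$. By (9) and (11), $1/N_k\le\min(w_k,w_{k+1})$. Hence

$$L_k\le w_k,\qquad 1/N_k\le w_k\qquad(k\ge1). \tag{12}$$

Finally, let

$$r_k=\Big\lceil\frac{2w_k}{\rho_kL_k}\Big\rceil,\qquad \eta_k=\frac{w_k}{2\rho_kr_kL_k}.$$

Then $r_k\ge2q_k$ and $1/8\le\eta_k\le1/4$, and the layer $S_k$ has mass exactly $w_k$. Moreover,

$$r_kL_k\le4(q_k+1)w_k\le12\sqrt{w_k}.$$

So (3) holds, and $b\le1/2+14\sum_k\sqrt{w_k}<3/4$. The construction does not involve $p$ or $c$.

*The lower bounds.* Fix $0<\varepsilon<1/4$ with $1/(1-2\varepsilon)\le c$. For large $k$, let $F_k$ be the event of Lemma 2 with

$$\nu=\nu_k=\lfloor(1-2\varepsilon)n_k\rfloor,\qquad \mu=(1-\varepsilon)x_k .$$

Because $q_k\to\infty$, $m_k\sim x_k\to\infty$ and $N_k\ge q_k^{m_k}$, we eventually have $(q_k+1)^{\mu+1}\le N_k^{1-\varepsilon/2}$. By (11), the right side of (5) is then

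$$O(n_k^2N_k^{-\varepsilon/2})=O(n_k^{-2})=O(k^{-2}).$$

Sum over $k$, and cover $R$ by intervals of length $L_1$. This gives

$$\sum_kP_\theta(F_k)<\infty\qquad\text{for almost every }\theta. \tag{13}$$

Fix such a $\theta$. Let $B_k$ be the event that $J^{(k)}(f_n,\theta)<(1-2\varepsilon)w_k$ for some $n\le\nu_k$. Since $r_k\to\infty$ and $\beta(q_k)\to1$, the event $B_k$ implies (b) for large $k$. The count in (a) is binomial, with mean at most $(1-2\varepsilon)x_k$. Chernoff's bound therefore gives

$$P_\theta(B_k)\le P_\theta(F_k)+e^{-\varepsilon^2x_k/2}\longrightarrow0. \tag{14}$$

If $n_k>n/(1-2\varepsilon)$, then $n\le\nu_k$. Hence

$$J_n\ge(1-2\varepsilon)\sum_{k:\,n_k>n/(1-2\varepsilon)}w_kI_{B_k^c}. \tag{15}$$

The least index in this sum tends to infinity with $n$. By (8), (14) and the monotonicity of $a$,

$$E_\theta J_n\ge(1-2\varepsilon-o(1))\,a(cn).$$

Letting $\varepsilon\to0$ along a sequence proves (i).

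In case (iii), (9) and (10) show that $x_k/\log k\to\infty$. By (13) and (14), $\sum_kP_\theta(B_k)<\infty$. Almost surely only finitely many $B_k$ occur, and (15) gives the almost sure lower bound.

*The upper bounds.* The estimate $f_n^*$ commutes with translations, so we may take $\theta=0$. Let

$$\Delta=\max\{|t|:t\in C_n\},$$

and let $M_k$ be the number of $X_1,\dots,X_n$ in $S_k$. Write each of these $M_k$ points as

$$X_i=b_k+(j_i+\eta_kU_i)\ell_k,\qquad j_i\text{ an integer},\quad 0\le U_i\le1 .$$

Given the layers to which the points belong, the $j_i$ in layer $k$ are independent and uniform on $A_k$ modulo $N_k$. Given the $j_i$ as well, the $U_i$ are independent and uniform on $[0,1]$. When $M_k\ge1$, put

$$V_k=\max(\min U_i,\ 1-\max U_i),$$

where $i$ runs over the points in $S_k$.

Let $\mathcal E_0$ be the event that $\min_iX_i\le L_1/4$ and $\max_iX_i\ge b-L_1/4$. Its complement has exponentially small probability, and on $\mathcal E_0$ we have $\Delta\le L_1/4$.

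For $k\ge1$, let $\mathcal E_k$ be the event that no residue $s\not\equiv0$ satisfies $j_i-s\in A_k$ for all the points in $S_k$. This event implies $M_k\ge1$. By (2) and the union bound,

$$P(\mathcal E_k^c\mid M_k)\le N_kq_k^{-M_k}\le2q_k^{m_k-M_k}. \tag{16}$$

We claim that on $\mathcal E_k$,

$$\Delta\le L_k/4\quad\text{implies}\quad\Delta\le\eta_k\ell_kV_k\le L_{k+1}/4. \tag{17}$$

Indeed, take $t\in C_n$ with $|t|\le L_k/4$, and take $X_i\in S_k$. Because of the margins, $X_i-t$ also lies in $S_k$, say with coordinates $j_i',U_i'$. Then

$$t/\ell_k=j_i-j_i'+\eta_k(U_i-U_i').$$

The last term is at most $1/4$ in absolute value. So $j_i-j_i'$ is the integer $s$ nearest to $t/\ell_k$, which is the same for all $i$. On $\mathcal E_k$ we must have $s\equiv0$ modulo $N_k$, and $|s|\le(N_k+1)/4$ forces $s=0$. Thus

$$-(1-U_i)\le t/(\eta_k\ell_k)\le U_i$$

for all these $i$, which proves (17).

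Suppose now that $\mathcal E_0,\dots,\mathcal E_K$ all occur, with $K\ge1$. By induction, $\Delta\le\eta_K\ell_KV_K$. From each interval contained in $S$, the set $S_n^*$ omits a length of at most $2\Delta$. The layer $S_k$ has $w_k/(2\eta_k\ell_k)$ teeth, and the layers beyond the $K$-th have total mass $\tau_K$. Therefore

$$J_n^*\le\tau_K+4\Delta+\sum_{k\le K}\frac{2\Delta w_k}{\eta_k\ell_k}\le\tau_K+\Big(\ell_K+2w_K+\frac4{N_K}\Big)V_K\le\tau_K+7w_KV_K. \tag{18}$$

Here we used $\eta_K/\eta_k\le2$ and $\ell_K/\ell_k\le1/N_K$ for $k<K$, and then (12).

Fix $0<\varepsilon<1$ and take $n$ large. Let $k^*$ be the largest $k$ with $n_k\le(1-\varepsilon)n$, so that $\tau_{k^*}=\tau((1-\varepsilon)n)$. Put

$$y_k=\exp(-\varepsilon^2nw_k/8).$$

Chernoff's bound gives $P(M_k\le(1-\varepsilon/2)nw_k)\le y_k$. For $k\le k^*$ we have $m_k\le(1-\varepsilon)nw_k$. With (16), this yields

$$P(M_k\le nw_k/2)\le y_k,\qquad P(\mathcal E_k^c)\le3y_k\qquad(1\le k\le k^*). \tag{19}$$

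Let $K$ be the largest $k\le k^*$ such that $\mathcal E_1,\dots,\mathcal E_k$ occur, with $K=0$ if $\mathcal E_1$ fails. Then

$$E\tau_K\le\tau_{k^*}+3\sum_{k\le k^*}\tau_{k-1}y_k .$$

The index $K$ is determined by the layers of the points and the $j_i$. Given these, $V_k$ has mean at most $2/(M_k+1)$. So, by (19),

$$E\big(w_KV_KI_{K\ge1}\big)\le\frac4n+2\sum_{k\le k^*}w_ky_k .$$

When $\mathcal E_0$ or $\mathcal E_1$ fails, which has exponentially small probability, we use $J_n^*\le1$. Otherwise we use (18). Since $w_k\le\tau_{k-1}$, we obtain

$$EJ_n^*\le\tau_{k^*}+O(1/n)+17\sum_{k\le k^*}\tau_{k-1}y_k .$$

For $k\le k^*$, (7) gives $w_k\ge\delta_n\tau_{k-1}$. Using this twice,

$$\sum_{k\le k^*}\tau_{k-1}y_k\le\frac1{\delta_n}\sum_k(\tau_{k-1}-\tau_k)e^{-\varepsilon^2n\delta_n\tau_{k-1}/8}\le\frac1{\delta_n}\int_0^\infty e^{-\varepsilon^2n\delta_nu/8}\,du=\frac8{\varepsilon^2n\delta_n^2}=o(a_n).$$

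By (8), $EJ_n^*\le(1+o(1))\,a((1-\varepsilon)n)$. The choice $1-\varepsilon=1/c$ proves (ii).

Consider finally case (iii). For $k\le k^*$, (9) gives $w_k\ge\delta_{n_k}a(n_k)\ge\delta_na_n$. By (10) and (19), the probability that one of $\mathcal E_1,\dots,\mathcal E_{k^*}$ fails is at most

$$12\,(\log n)^2\,e^{-\varepsilon^2\xi_n/8}.$$

For $0<v<1$, the event $\{M_k\ge1,\ V_k>v\}$ requires one of two sets of probability $w_kv$ to contain no sample point. Its probability is thus at most $2e^{-nw_kv}$. For $v\ge1$ the event is empty. Take $k=k^*$ and $v=\varepsilon a_n/(7w_{k^*})$. Then (18) gives

$$P\big(J_n^*>\tau((1-\varepsilon)n)+\varepsilon a_n\big)=O\big((\log n)^{-2}\big).$$

This is summable along $n=\lfloor(1+\varepsilon)^i\rfloor$. Moreover, $J_n^*$ is nonincreasing in $n$, because $C_n$ shrinks. By the Borel–Cantelli lemma and (8), almost surely

$$J_n^*\le(1+2\varepsilon)\,a\Big(\frac{1-\varepsilon}{1+2\varepsilon}\,n\Big)$$

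for all large $n$. Letting $\varepsilon\to0$ completes the proof. ∎

### Proof of the Corollary

For each $n$, choose $f_n$ with $\sup_\theta E_\theta J_n\le R_n+a_n/n$. Apply (i) to this estimate at one nonexceptional $\theta$, and use (ii). For every $c>1$,

$$(1-o(1))\,a(cn)-a_n/n\le R_n\le(1+o(1))\,a(n/c).$$

Now let $c\downarrow1$ along a sequence. The other assertions follow in the same way from (i) and (iii). ∎

### Proof of Theorem 2

Let $\beta_0=2^{1-p}$. Choose $\sigma\le1/8$, the reciprocal of an integer, such that

$$(1-\sigma)^2(1-\sigma-\sigma^2)\,\beta_0\ge\sup_na_n .$$

Put $q_k=2^k$, $\eta_k=1$ and $\gamma=L_1=\sigma^3$. Let $\omega_1=1-\sigma$, and $\omega_k=2^{-k}\sigma^2$ for $k\ge2$. Choose integers $0=\nu_0<\nu_1<\cdots$ such that, for $k\ge2$,

$$a_n\le(1-\sigma)^2\beta_0\,\frac{\omega_k}{q_k+1}\qquad\text{whenever }n>\nu_{k-1}.$$

Next choose each $m_k$ so large that the right side of (5), with $\nu=\mu=\nu_k$ and $\varepsilon=\sigma\beta_0$, is at most $\alpha^22^{-k}$. Require also that $2\rho_1\ge1-\sigma^2$. Finally, let $r_k=\lfloor\omega_k/L_k\rfloor$.

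Since $N_k\ge7$, we have $L_k\le7^{1-k}\sigma^3$. Hence $r_k\ge1/\sigma$ and

$$(1-\sigma)\omega_k\le r_kL_k\le\omega_k,\qquad r_1L_1=1-\sigma .$$

It follows that (3) holds, that $w_1\ge1-\sigma-\sigma^2$, and that $w_k\ge\omega_k/(q_k+1)$ for $k\ge2$. Also,

$$b\le\frac{\sigma+\sigma^2}2+(1-\sigma)+\frac{\sigma^2}2+4\sigma^3\le1-\frac\sigma4\le1-\gamma .$$

Let $F_k$ be the event of Lemma 2 for these parameters. Condition (a) is automatic, since $\mu=\nu_k$. If $F_k$ does not occur, then

$$J_n\ge(1-\sigma)^2\beta_0w_k\ge a_n\qquad(\nu_{k-1}<n\le\nu_k).$$

By (5), the average of $P_\theta(\bigcup_kF_k)$ over $[0,\gamma]$ is at most $\alpha^2$. By Markov's inequality, this probability exceeds $\alpha$ on a set of measure at most $\alpha\gamma$. ∎

### Proof of Theorem 3

The function $t\mapsto2|S\setminus(S+t)|$ is continuous. It vanishes at 0 and equals 1 for large $t$. Choose $t$ so that it equals $1/(2n)$. The minimum of the two sample densities under $P_0$ and $P_t$ has integral $(1-1/(2n))^n\ge1/2$. For every $\varphi$, convexity gives

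$$J(\varphi,0)+J(\varphi,t)\ge2^{2-2p}\int|f_0-f_t|^p=2^{1-p}/n .$$

So $E_0J_n+E_tJ_n\ge2^{-p}/n$, which proves the first assertion.

For the second, translate $S$ so that its essential infimum is 0, and let $b=\max S$. Choose $t_0>0$ such that the total variation distance between $f_0$ and $f_t$ is at most $1/10$ for $0\le t\le t_0$.

Let $f_{n+1}$ be any estimate based on $n+1$ points, and put $Z=\min_{i\le n}X_i$. With $X_1,\dots,X_n$ held fixed, let $\varphi(x)$ be the smallest median of $f_{n+1}(x,X_1,\dots,X_n,Y)$, where $Y$ has density $f_Z$. This is an estimate based on $n$ points.

For each $x$, the inequality

$$|f_{n+1}(x)-f_\theta(x)|\ge|\varphi(x)-f_\theta(x)|$$

has conditional probability at least $1/2$ when the last point is $Y$. If $0\le Z-\theta\le t_0$, it has conditional probability at least $2/5$ when the last point is $X_{n+1}$. On this event, therefore,

$$J(\varphi,\theta)\le\tfrac52\,E_\theta(J_{n+1}\mid X_1,\dots,X_n).$$

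Now truncate $\varphi$ to $[0,2]$ and set it to zero outside $[X_1-b,X_1+b]$. Almost surely this does not increase the error, and it makes the error at most $4b$. The probability that $Z-\theta>t_0$ is exponentially small in $n$ and does not depend upon $\theta$. Hence

$$R_n\le\tfrac52R_{n+1}+o(1/n).$$

By the first assertion, the last term is at most $R_{n+1}/2$ for large $n$. ∎

## References

Antos, A., Lugosi, G.: Strong minimax lower bounds for learning. *Machine Learning* **30**, 31–56 (1998)

Bernstein, S.N.: Sur le problème inverse de la théorie de la meilleure approximation des fonctions continues. *C. R. Acad. Sci. Paris* **206**, 1520–1523 (1938)

Birgé, L.: On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* **71**, 271–291 (1986)

Boyd, D.W., Steele, J.M.: Lower bounds for nonparametric density estimation rates. *Ann. Statist.* **6**, 932–934 (1978)

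Compton, S., Valiant, G.: Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730 (2025)

Devroye, L.: On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **62**, 475–483 (1983)

Devroye, L.: Another proof of a slow convergence result of Birgé. *Statist. Probab. Lett.* **23**, 63–67 (1995)

Helmbold, D., Sloan, R., Warmuth, M.K.: Learning nested differences of intersection-closed concept classes. *Machine Learning* **5**, 165–196 (1990)

Lechner, T., Ben-David, S.: Impossibility of characterizing distribution learning – a simple solution to a long-standing problem. arXiv:2304.08712 (2023)

Pestov, V.: A note on sample complexity of learning binary output neural networks under fixed input distributions. In: *Proc. Eleventh Brazilian Symposium on Neural Networks*. IEEE (2010)

Shtarkov, Yu.M.: Universal sequential coding of single messages. *Problems Inform. Transmission* **23**, 175–186 (1987)

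Singer, J.: A theorem in finite projective geometry and some applications to number theory. *Trans. Amer. Math. Soc.* **43**, 377–385 (1938)

Wolfowitz, J.: The coding of messages subject to chance errors. *Illinois J. Math.* **1**, 591–606 (1957)
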